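\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill\rule{1.3mm}{3mm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}
\newcommand{\ih}[1]{\medskip\noindent{\it #1}}
\newcommand{\pf}{\smallskip\noindent{\sc Proof:} }
\begin{document}

\title{\bf Sharp Panel Lengths for Normality of the Fixed Effect Estimator under Pure Weak Cross-sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basak and Das (2018) prove that the fixed effect estimator is asymptotically normal under weak cross-sectional dependence if the fourth moment matrix of the errors has largest eigenvalue $O(N)$ and $N/T\to0$. We determine how far the last condition can be relaxed, for one regressor and errors that are i.i.d.\ over time. Among fixed designs that are not concentrated on a few units or periods, normality holds uniformly over their error class for all designs if and only if $T\gg N$, and for at least one design if and only if $T\gg N^{1/2}$. If $T=O(N)$ and the design is drawn i.i.d.\ over time from a sub-Gaussian law with bounded variances averaging one, uniform normality holds if and only if the variance of the regressor is asymptotically carried by eigenvalues $\sigma$ with $N/T\ll\sigma\ll T$. A bound on the sixth moment matrix lowers the two thresholds to $N^{1/2}$ and $N^{1/3}$, and no fixed number of further moment matrices lowers them again. For i.i.d.\ regressors that are independent of the errors and obey the same bounds, the threshold is a product of two sixth moment indices. Below it the robust Wald statistic can diverge under the null hypothesis, even when both covariance matrices are the identity.
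\end{abstract}

\section{Introduction}

Panels in economics often have many more units than periods, and the units are rarely independent. A common remedy is to sum the scores within each period and use a normal approximation over time, as in Driscoll and Kraay (1998), Gon\c{c}alves (2011) and Vogelsang (2012). Its justification usually rests on spatial mixing, or on conditions imposed directly on those sums.

Basak and Das (2018), henceforth BD, start instead from norms of the error covariance matrix $\Omega$. They call dependence weak when the eigenvalues of $\Omega$ are bounded. In that case they obtain normal and chi-square limits provided that $E[(\varepsilon_t\varepsilon_t')\otimes(\varepsilon_t\varepsilon_t')]$ has largest eigenvalue $O(N)$ and that $N/T\to0$. Later theory for clustered samples with unrestricted dependence inside clusters has the same limitation. With periods as clusters, the central limit theorem of Hansen and Lee (2019) also requires $N/T\to0$; see Djogbenou, MacKinnon and Nielsen (2019) for related sufficient conditions.

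Is so long a panel necessary? Does the answer depend on the regressor? Would bounds on higher moment matrices remove the restriction? We answer these questions for a single regressor and errors that are i.i.d.\ over time and weakly dependent across units.

Consider first a fixed regressor that is not concentrated on a few units or periods, and ask for normality under every error law allowed by BD. There are two thresholds, $N^{1/2}$ and $N$. Below the first no design works, and above the second all do. Between them we give a necessary and sufficient condition for sub-Gaussian designs. It is not monotone in the dependence of the regressor: a common regressor fails, so does one drawn independently across units, and one assigned to $\sqrt N$ groups succeeds. We find the corresponding thresholds for moment matrices of every fixed order. We then find the threshold for i.i.d.\ regressors that are independent of the errors and obey the same moment bounds.

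Several ingredients are known. Janson (1988) shows that pairwise independence does not give a central limit theorem. The damage that rare events do to the $t$-test goes back to Bahadur and Savage (1956); see also Romano (2004). Preinerstorfer and P\"otscher (2016) study worst-case size for a given design, with distortions caused by nearly singular covariance matrices. Menzel (2021) and Hounyo and Lin (2026) obtain non-normal limits from interacting unit and time effects. In our examples $\Omega$ is well conditioned, and in most of them it is the identity. One side of our spectral condition rests on a fact from projection pursuit: all projections of a random sample are well behaved when the dimension is small relative to the sample size, and not otherwise (Bickel, Kur and Nadler, 2018). The thresholds and the spectral condition appear to be new, apart from the sufficient conditions of BD identified in Remark 1.

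Section 2 defines the error classes and gives examples. Subsection 3.1 treats fixed regressors, and Subsection 3.2 treats regressors independent of the errors. Section 4 concludes. The theorems are proved after the references.

\section{Defining Weak Dependence of Higher Order}

Throughout, $N\to\infty$ and $T=T_N\to\infty$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Positive constants $c,C$ do not depend on $N$ or $T$ and may change from line to line.

For a mean zero vector $\varepsilon\in\mathbb R^N$ put
\[
V_j=E[(\varepsilon\varepsilon')^{\otimes j}],\qquad
\Lambda_j(\varepsilon)=\lambda_{\max}(V_j)=\sup_{\|A\|_F=1}E\langle A,\varepsilon^{\otimes j}\rangle^2,\qquad \Lambda_0=1.
\]
Thus $V_1=\Omega$, and $V_2$ is the matrix $V_F$ of BD. Fix an integer $r\ge1$ and a real number $p\ge4$.

\hd{Weak Dependence of Order $r$:} For $K\ge1$, the class $\cE(r,p,K)$ consists of the mean zero laws on $\mathbb R^N$ with
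\[
\lambda_{\min}(\Omega)\ge 1/K,\qquad \max_iE|\varepsilon_i|^p\le K,\qquad
\Lambda_j(\varepsilon)\le KN^{\lfloor j/2\rfloor}\quad(1\le j\le r).
\]
The weak dependence case of Theorems 2, 4 and 5 of BD is $r=2$; the lower bound on $\lambda_{\min}(\Omega)$ is used in their proof. Part (a) below shows that the powers of $N$ in the definition are the smallest possible.

\ih{Proposition 1:} {\it
(a) $\Lambda_j(\varepsilon)\ge(\tr\Omega/N)^jN^{\lfloor j/2\rfloor}$.

(b) If $g\sim N(0,R)$, then $\Lambda_j(g)\le C_j\|R\|_F^{2\lfloor j/2\rfloor}\|R\|^{j-2\lfloor j/2\rfloor}$.

(c) If $g$ and $\xi$ are independent, then $\Lambda_j(g+\xi)^{1/2}\le\sum_{l=0}^j\binom jl\{\Lambda_l(g)\Lambda_{j-l}(\xi)\}^{1/2}$.

(d) If $|\xi|^2\le M$ almost surely, then $\Lambda_j(\xi)\le M^{j-1}\Lambda_1(\xi)$.}

\pf (a) For $j=2l$ take $A=N^{-l/2}I^{\otimes l}$. For $j=2l+1$ tensor this with a coordinate vector and average over the $N$ choices. In both cases use $E|\varepsilon|^{2j}\ge(\tr\Omega)^j$.

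(b) Expand $E\langle A,g^{\otimes j}\rangle^2$ over pairings of its $2j$ indices. A pairing has $l$ pairs inside each copy of $A$ and $j-2l$ pairs across the copies. By Cauchy--Schwarz it contributes at most $\|R\|_F^{2l}\|R\|^{j-2l}$, which is largest at $l=\lfloor j/2\rfloor$.

(c) Expand $(g+\xi)^{\otimes j}$ and use Minkowski's inequality. Up to the order of its factors, each term has second moment matrix $V_l(g)\otimes V_{j-l}(\xi)$.

(d) Regard $A$ as an $N^{j-1}\times N$ matrix. Then $\langle A,\xi^{\otimes j}\rangle^2\le M^{j-1}|A\xi|^2$ and $E|A\xi|^2\le\Lambda_1(\xi)$. \qed

\ih{Example 1:} By (b), Gaussian errors with well conditioned, bounded $\Omega$ are weakly dependent of every order.

\ih{Example 2:} By (d), the condition $\Lambda_2=O(N)$ is automatic for bounded errors with bounded $\|\Omega\|$.

\ih{Example 3 (rare weak factors):} Let $r\ge3$. Choose $Y\in[-1,1]$ whose moments $m_q$ satisfy $m_1\ne0$ and $m_q=0$ for odd $q$ with $3\le q\le r$. For instance, use the density $(1+h)/2$, where $h$ is a small multiple of the residual of $y$ after projection on these powers $y^q$ in $L^2[-1,1]$.

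Given $a\in[1,\sqrt N]$, put $\pi=1/(a\sqrt N)$. Let $U\in\mathbb R^N$ have independent coordinates, each the sum of a Poisson$(\pi)$ number of independent copies of $Y$. Let $H$ be an orthogonal matrix with entries at most $\sqrt{2/N}$ in absolute value, such as the discrete cosine matrix. Set
\[
\varepsilon=Hu,\qquad u=(U-EU)/\sqrt{\pi m_2}.
\]

\ih{Proposition 2:} {\it In Example 3, $\Omega=I$, $\Lambda_3\le Ca^2N$, and the law belongs to $\cE(2,p,K)$ for a constant $K$. If $a=1$, it belongs to $\cE(r,p,K)$.}

\pf For $q\ge2$ the $q$-th cumulant of $u_i$ is $k_q=\pi^{1-q/2}m_q/m_2^{q/2}$. That of $\varepsilon_i$ is $k_q\sum_lH_{il}^q=O((\pi N)^{1-q/2})=O(1)$, so each marginal moment is bounded.

Rotation does not change $\Lambda_j$. For $\|A\|_F=1$, the moment--cumulant formula writes $E\langle A,u^{\otimes j}\rangle^2$ as a sum over partitions of the $2j$ indices. A term is the product of the cumulants of the blocks times $\sum A_{i_1\dots i_j}A_{i_{j+1}\dots i_{2j}}$, the sum being over indices constant on blocks. Suppose there are $n$ blocks, of which $n_1$ meet both copies of $A$. By Cauchy--Schwarz the last sum is at most $N^{(n-n_1)/2}$ in absolute value. So the term is at most
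\[
C\pi^{n-j}N^{(n-n_1)/2}=Ca^{j-n}N^{(j-n_1)/2}.
\]
Terms with a singleton block vanish. If $j\le r$ is odd and $n_1=0$, some block has odd size at most $j$, and the term vanishes too. Hence $\Lambda_j\le Ca^{j-1}N^{\lfloor j/2\rfloor}$ for $j\le r$. For $j=2$, the terms with $n=2$ are $O(N)$, and the term with $n=n_1=1$ is $O(a\sqrt N)=O(N)$. \qed

\section{The Linear Fixed Effect Model}

Consider
\begin{equation}
y_{it}=\mu_i+x_{it}\beta+\varepsilon_{it},\qquad i\le N,\quad t\le T,
\end{equation}
with scalar $\beta$. Let $x_t,\varepsilon_t\in\mathbb R^N$ be the cross-sections at time $t$, and let bars denote time averages. The $\varepsilon_t$ are i.i.d.\ given the regressors. Put
\[
b_t=\frac{x_t-\bar x}{(\sum_s|x_s-\bar x|^2)^{1/2}},\qquad B=(b_1,\dots,b_T),\qquad W_t=b_t'\varepsilon_t,\qquad S=\sum_tW_t.
\]
The within residuals are $e_t=\varepsilon_t-\bar\varepsilon-b_tS$. At the true $\beta$, the standardized estimator and the robust Wald statistic of BD are
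\[
Z=\frac{\hat\beta_{FE}-\beta}{V_{FE}^{1/2}}=\frac{S}{(\sum_tb_t'\Omega b_t)^{1/2}},\qquad
Wald=\frac{S^2}{\sum_t(b_t'e_t)^2}.
\]
A positive number divided by zero is read as $\infty$. We ask when, in distribution,
\begin{equation}\label{lim}
Z\to N(0,1)\qquad\text{and}\qquad Wald\to\chi_1^2.
\end{equation}

\subsection{Fixed Regressors}

As in the proof of Theorem 2 of BD, the regressors are treated as constants. A design is a sequence of regressor arrays, one for each $N$.

\hd{Assumption B1 (balance):} $T\sum_t|b_t|^4\le C_0$ and $N\sum_i(\sum_tb_{it}^2)^2\le C_0$ for a constant $C_0$.

\medskip
Both quantities are at most $NT\sum_{i,t}b_{it}^4$. So B1 holds whenever the demeaned regressor has bounded sample kurtosis.

\hd{Safe and Unsafe Designs:} A design is {\it safe} if (\ref{lim}) holds for every $K$ and every sequence of error laws in $\cE(r,p,K)$. It is {\it unsafe} if, for some $K$, there is a sequence of symmetric laws in $\cE(r,p,K)$ with $\Omega=I$ for which neither limit in (\ref{lim}) holds along any subsequence.

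\medskip
Since $\Omega=I$ in the second definition, the failure occurs under weak dependence in each of the norms considered by BD. Define
\[
\gamma=1-2/p\ \text{ if } r=1,\qquad \gamma=1\ \text{ if } r=2,\qquad \gamma=2\ \text{ if } r\ge3.
\]

\hd{Theorem 1:} {\it Consider model (1) and designs satisfying B1.

(a) If $T^\gamma/N\to\infty$, every design is safe.

(b) If $T^\gamma=O(N)$ and $T^{1+\gamma}/N\to\infty$, there is a safe design and there is an unsafe design, both with entries $\pm1$.

(c) If $T^{1+\gamma}=O(N)$, every design is unsafe.}

\begin{center}
\begin{tabular}{lcc}
\hline
Error class & Some design is safe iff & All designs are safe iff\\
\hline
$r=1$, $p=4$ & $T\gg N^{2/3}$ & $T\gg N^2$\\
$r=2$ & $T\gg N^{1/2}$ & $T\gg N$\\
any fixed $r\ge3$ & $T\gg N^{1/3}$ & $T\gg N^{1/2}$\\
\hline
\end{tabular}
\end{center}

\hd{Remark 1:} For $r=2$, part (a) is the weak dependence case of Theorems 2 and 5 of BD. For $r=1$ it is the moment condition in their Remark 5. Part (b) shows that both are sharp as statements about all designs.

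\medskip
To see which designs are safe in the middle range, we draw the design at random and then hold it fixed. The error law may depend on the realized design.

\hd{Assumption B2:} $x_t=m+\Gamma z_t$, where $m$ and $\Gamma$ are non-random. The $z_t$ are i.i.d.\ with mean zero, identity covariance and $Ee^{u'z_t}\le e^{\kappa^2|u|^2/2}$ for all $u$. The matrix $\Sigma=\Gamma\Gamma'$ has $\tr\Sigma=N$ and $\max_i\Sigma_{ii}\le\kappa$. Here $\kappa$ is a constant.

\medskip
We say that a property holds {\it with high probability} if there are sets of arrays, with probabilities tending to one, such that every design selected from them has the property. Let $\sigma_1,\dots,\sigma_N$ be the eigenvalues of $\Sigma$, and put
\[
\rho_N(L)=\frac1N\sum_j\sigma_j\,1\{\sigma_j\le LN/T\ \text{ or }\ \sigma_j\ge T^\gamma/L\}.
\]
This is the share of the regressor's variance lying outside the window $(LN/T,\,T^\gamma/L)$.

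\hd{Theorem 2:} {\it Assume B2 and $T^\gamma=O(N)$. Then B1 holds with high probability.

(a) If $\rho_N(L)\to0$ for every fixed $L$, the design is safe with high probability.

(b) If $\liminf\rho_N(L)>0$ for some $L$, the design is unsafe with high probability.

In particular, the condition in (a) is necessary as well as sufficient.}

\hd{Corollary 1:} {\it Divide the units into $D$ groups whose sizes differ by at most one. Let $x_{it}$ be a random sign, common within a group and independent across groups and periods. If $T^\gamma=O(N)$, the design is safe with high probability if and only if}
\[
N/T^\gamma\ll D\ll T.
\]
This follows because the nonzero $\sigma_j$ are the group sizes.

\hd{Remark 2:} The two edges of the window have different causes. If the regressor has few directions, one rare shock can cover all of them without inflating the moment matrices. If it has of the order of $T$ directions, each period can be given a shock of its own without inflating $\Omega$. Part (a) shows that there is no third obstruction.

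\medskip
Well below the lower edge, the size of the Wald test can be arbitrarily close to one.

\hd{Theorem 3:} {\it Assume B2 and $T^\gamma=O(N)$. Suppose that
\[
\liminf\frac1N\sum_j\sigma_j1\{\sigma_j\le L_NN/T\}>0\quad\text{for some } L_N\to0.
\]
For every critical value $w$ and every $\nu\in(0,1/2)$ there is a $K$ such that, with high probability, some sequence of error laws in $\cE(r,p,K)$ gives $\liminf P(Wald>w)\ge1-2\nu$.}

\medskip
For $r=2$, this applies whenever $\|\Sigma\|=O(1)$ and $T=o(N)$.

\hd{Remark 3:} Under strong dependence, Theorem 2 of BD places no restriction on $N/T$, provided a leading eigenvector of $\Omega$ lies in the span of the $b_t$. That proviso needs a quantitative form. Take $r=2$, $T=O(N)$ and an unsafe design $x_{it}=z_t$ from Corollary 1 with $D=1$. Add $N$ units whose errors are $N(0,I+11')$, independent of the rest. Give them the regressor $z_t^*/N$, where $z_t^*=\pm1$ and $z^*$, $z$ and the constant are linearly independent. Dependence is now strong and the proviso holds. But the new units contribute only $O(1/N)$ to the variance of $S$, so $Z$ is still not asymptotically standard normal.

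\subsection{Regressors Independent of the Errors}

The error laws above were chosen with knowledge of the design. We now rule this out.

\hd{Assumption B3:} The $x_t$ are i.i.d.\ and independent of the errors. The laws of $\varepsilon_t$ and $x_t-Ex_t$ belong to $\cE(2,p,K)$ for a constant $K$.

\medskip
Define the sixth moment index
\[
a(\varepsilon)=\min\{(\Lambda_3(\varepsilon_t)/N)^{1/2},\ N^{1/2}\},
\]
where $\Lambda_3=\infty$ is allowed. Define $a(x)$ in the same way from $x_t-Ex_t$.

\hd{Theorem 4:} {\it (a) Under B3, if $T/\{a(\varepsilon)a(x)\}\to\infty$, then (\ref{lim}) holds.

(b) Let $a_1,a_2\in[1,\sqrt N]$ be sequences with $T/(a_1a_2)\to0$. There are laws satisfying B3, with identity covariance matrices, $a(\varepsilon)=O(a_1)$ and $a(x)=O(a_2)$, for which $Wald\to\infty$ in probability at the true $\beta$. If $a_1=1$, the error law can be taken in $\cE(r,p,K)$ for any given $r$.}

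\hd{Remark 4:} Taking $a_1=a_2=\sqrt N$ shows that the threshold $N$ of BD persists when the regressors are independent of the errors and obey the same fourth moment bound. If one of the two arrays is weakly dependent of order 3, the threshold is $\sqrt N$. If both are, $T\to\infty$ is enough.

\section{Conclusions}

For one regressor and weakly dependent errors that are i.i.d.\ over time, we have found the panel lengths at which eigenvalue bounds justify the usual limits. The condition $N/T\to0$ of BD cannot be weakened for all balanced designs at once. It can be replaced by $N/T^2\to0$ for suitable designs, and by nothing weaker for any balanced design. The sixth moment matrix improves both exponents, and higher ones do not.

The negative results concern the normal and chi-square approximations. They do not exclude other methods: with i.i.d.\ errors, permuting periods gives an exact test of $\beta=\beta_0$. We leave open a usable criterion for arbitrary deterministic designs in the middle range, and the form of the window under moderate or serial dependence of the errors.

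\section*{References}
\begin{description}
\item Anderson, T. W. (1955): The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, {\it Proceedings of the American Mathematical Society}, 6, 170--176.
\item Bahadur, R. R. and L. J. Savage (1956): The nonexistence of certain statistical procedures in nonparametric problems, {\it Annals of Mathematical Statistics}, 27, 1115--1122.
\item Basak, G. K. and S. Das (2018): Understanding cross-sectional dependence in panel data, arXiv:1804.08326.
\item Bickel, P. J., G. Kur and B. Nadler (2018): Projection pursuit in high dimensions, {\it Proceedings of the National Academy of Sciences}, 115, 9151--9156.
\item Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019): Asymptotic theory and wild bootstrap inference with clustered errors, {\it Journal of Econometrics}, 212, 393--412.
\item Driscoll, J. C. and A. C. Kraay (1998): Consistent covariance matrix estimation with spatially dependent panel data, {\it Review of Economics and Statistics}, 80, 549--560.
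\item Efron, B. (1969): Student's $t$-test under symmetry conditions, {\it Journal of the American Statistical Association}, 64, 1278--1302.
\item Gon\c{c}alves, S. (2011): The moving blocks bootstrap for panel linear regression models with individual fixed effects, {\it Econometric Theory}, 27, 1048--1082.
\item Hansen, B. E. and S. Lee (2019): Asymptotic theory for clustered samples, {\it Journal of Econometrics}, 210, 268--290.
\item Hounyo, U. and J. Lin (2026): Beyond Gaussian limits: panel inference with spatially and serially dependent common effects, arXiv:2605.00709.
\item Hsu, D., S. M. Kakade and T. Zhang (2012): A tail inequality for quadratic forms of subgaussian random vectors, {\it Electronic Communications in Probability}, 17, no.\ 52.
\item Janson, S. (1988): Some pairwise independent sequences for which the central limit theorem fails, {\it Stochastics}, 23, 439--448.
\item Menzel, K. (2021): Bootstrap with cluster-dependence in two or more dimensions, {\it Econometrica}, 89, 2143--2188.
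\item Preinerstorfer, D. and B. M. P\"otscher (2016): On size and power of heteroskedasticity and autocorrelation robust tests, {\it Econometric Theory}, 32, 261--358.
\item Romano, J. P. (2004): On non-parametric testing, the uniform behaviour of the $t$-test, and related problems, {\it Scandinavian Journal of Statistics}, 31, 567--584.
\item Vogelsang, T. J. (2012): Heteroskedasticity, autocorrelation, and spatial correlation robust inference in linear panel models with fixed-effects, {\it Journal of Econometrics}, 166, 303--319.
\end{description}

\newpage
\hd{PRELIMINARY LEMMAS:}

\medskip
Write $W=(W_1,\dots,W_T)'$. For any $N\times T$ matrix $B$ put
\[
\ell(B,\eta)=\sum_tE(|b_t'\varepsilon|-\eta)_+^2,
\]
the expectation being over $\varepsilon$ only. If $\|\Omega\|\le K$, Minkowski's inequality gives
\begin{equation}\label{lip}
|\ell(B,\eta)^{1/2}-\ell(B^*,\eta)^{1/2}|\le K^{1/2}\|B-B^*\|_F.
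\end{equation}

\hd{Lemma 1:} {\it Suppose $\sum_t|b_t|^4\to0$ and the eigenvalues of $\Omega$ lie in $[1/K,K]$. Then
\begin{equation}\label{res}
\Big\{\sum_t(b_t'e_t)^2\Big\}^{1/2}=|W|+o_p(1).
\end{equation}
If also $\ell(B,\eta)\to0$ for every $\eta>0$, then (\ref{lim}) holds.}

\pf We have $b_t'e_t=W_t-b_t'\bar\varepsilon-|b_t|^2S$, with $\sum_tE(b_t'\bar\varepsilon)^2\le K/T$ and $ES^2\in[1/K,K]$. This proves (\ref{res}). Since $w^21\{|w|>2\eta\}\le4(|w|-\eta)_+^2$, the further hypothesis implies Lindeberg's condition. That gives $Z\to N(0,1)$, and $|W|^2/ES^2\to1$ in probability. \qed

\hd{Lemma 2:} {\it Let $\Psi$ be non-negative definite with $\tr\Psi\le N$, and put $Q=\varepsilon'\Psi\varepsilon/N$. Let $s=p/2$, $2$ or $3$ according as $r=1$, $r=2$ or $r\ge3$. For every law in $\cE(r,p,K)$ and every $\eta>0$,}
\[
E[Q1\{Q>\eta T\}]\le K\eta^{1-s}\big(\|\Psi\|/T^\gamma\big)^{(s-1)/\gamma}.
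\]

\pf It suffices to show $EQ^s\le K\|\Psi\|^{(s-1)/\gamma}$. For $r=1$, use $Q\le\|\Psi\|\,|\varepsilon|^2/N$ and Jensen's inequality. For the other cases note that $\|\Psi\|_F^2\le N\|\Psi\|$. If $r=2$, then $EQ^2\le\Lambda_2\|\Psi\|_F^2/N^2\le K\|\Psi\|$. If $r\ge3$, take a spectral decomposition $\Psi=\sum_j\psi_jv_jv_j'$. Then
\[
EQ^3=N^{-3}\sum_j\psi_jE\langle v_j\otimes\Psi,\varepsilon^{\otimes3}\rangle^2\le N^{-2}\Lambda_3\|\Psi\|_F^2\le K\|\Psi\|.
\]
\qed

\medskip
Call a sequence of mean zero vectors $\xi$ {\it admissible} if $\max_iE|\xi_i|^p=O(1)$ and $\Lambda_j(\xi)=O(N^{\lfloor j/2\rfloor})$ for $j\le r$.

\hd{Lemma 3:} {\it Assume B1. If some symmetric admissible $\xi$ satisfies $\sum_tP(|b_t'\xi|\ge\eta)\ge c$ for constants $\eta,c>0$, then the design is unsafe.}

\pf Choose a constant $\theta>0$ with $\theta^2\Lambda_1(\xi)\le1/2$. Let $\varepsilon=g+\theta\xi$, where $g\sim N(0,I-\theta^2E\xi\xi')$ is independent of $\xi$. This law is symmetric and has $\Omega=I$. By Proposition 1(b,c) it lies in $\cE(r,p,K)$ for some $K$.

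By the symmetry of $g$, $P(|W_t|\ge\theta\eta)\ge\frac12P(|b_t'\xi|\ge\eta)$. Independence over $t$ gives
\begin{equation}\label{max}
P(\max_t|W_t|\ge\theta\eta)\ge1-e^{-c/2}.
\end{equation}
So Lindeberg's condition fails along every subsequence. Since $\max_tEW_t^2\to0$, Feller's converse to the Lindeberg theorem excludes $Z\to N(0,1)$.

The sum $\sum_t(b_t'g_t)^2$ has mean at least $1/2$ and variance tending to zero. Shifting a centred Gaussian vector cannot increase the probability of a centred ball (Anderson, 1955), so $P(|W|^2\le1/4)\to0$. By (\ref{res}), $Wald=R^2+o_p(1)$, where $R=S/|W|$.

Following Efron (1969), condition on the $|W_t|$. The signs are then independent and fair, so
\[
ER^4=3-2E\Big[\sum_tW_t^4/|W|^4\Big],\qquad ER^6\le15.
\]
By (\ref{max}) and $E|W|^2=1$, the event $\{\max_t|W_t|\ge\theta\eta,\ |W|^2\le C\}$ has probability bounded away from zero for large $C$. Hence $\limsup ER^4<3$. As $R^4$ is uniformly integrable, no subsequence of $R^2$ tends to $\chi_1^2$. \qed

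\hd{Lemma 4 (few directions):} {\it Assume B1. If an orthogonal projection $P$ of rank $D=O(N/T^\gamma)$ has $\|PB\|_F^2\ge c_1$ for a constant $c_1>0$, then the hypothesis of Lemma 3 holds.}

\pf Let $J$ be the coordinate projection that keeps the units with $P_{ii}\le MD/N$. At most $N/M$ units are dropped, so B1 and Cauchy--Schwarz give $\|(I-J)B\|_F^2\le(C_0/M)^{1/2}$. Fix $M$ so that this is at most $c_1/4$. Then $\|PJB\|_F^2\ge c_1/4$.

Let $\xi=\delta\sqrt T\,G$, where $\delta$ is Bernoulli$(1/T)$ and $G\sim N(0,JPJ)$ is independent of it. Since $\gamma\ge1-2/p$,
\[
E|\xi_i|^p\le C(T^{1-2/p}D/N)^{p/2}=O(1).
\]
Proposition 1(b) gives $\Lambda_j(\xi)\le CT^{j-1}D^{\lfloor j/2\rfloor}$. This is $O(1)$ for $j=1$, and $O(N)$ for $j=2$ when $\gamma\ge1$. When $\gamma=2$ it is at most $C(T^2D)^{\lfloor j/2\rfloor}=O(N^{\lfloor j/2\rfloor})$ for each $j$. So $\xi$ is admissible.

Put $q_t=b_t'JPJb_t\le|b_t|^2$ and $\mathcal T=\{t:q_t\ge c_1/(8T)\}$. Since $\sum_tq_t\ge c_1/4$,
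\[
c_1/8\le\sum_{t\in\mathcal T}|b_t|^2\le(C_0\,\#\mathcal T/T)^{1/2}.
\]
Thus $\#\mathcal T\ge cT$. Each $t\in\mathcal T$ has $P(|b_t'\xi|\ge\sqrt{c_1/8})\ge P(|N(0,1)|\ge1)/T$. \qed

\hd{Lemma 5 (many directions):} {\it Assume B1, $T=O(N)$ and $T^\gamma=O(N)$. Suppose that $F=(f_1,\dots,f_T)$ satisfies, for constants $C_1,c_1>0$,
\begin{equation}\label{F}
\|F\|^2\le C_1/T,\qquad\langle F,B\rangle\ge c_1,\qquad\max_i\frac1T\sum_t|\sqrt{NT}f_{it}|^p\le C_1.
\end{equation}
Let $\tau$ be uniform on $\{1,\dots,T\}$. Then $\xi=\pm Tf_\tau$, with an independent fair sign, satisfies the hypothesis of Lemma 3.}

\pf We have $E\xi\xi'=TFF'$, $|\xi|^2\le C_1T$ and $E|\xi_i|^p\le C_1(T/N)^{p/2}$. By Proposition 1(d), $\Lambda_j(\xi)\le C_1^jT^{j-1}$. This is $O(N^{\lfloor j/2\rfloor})$ for $j\le2$ because $T=O(N)$, and for every $j$ when $T^2=O(N)$. So $\xi$ is admissible.

The numbers $Tb_t'f_t$ have average at least $c_1$ and mean square at most $C_1$. By Cauchy--Schwarz, a fraction at least $c_1^2/(4C_1)$ of them are at least $c_1/2$. For each such $t$, $P(|b_t'\xi|\ge c_1/2)\ge P(\tau=t)=1/T$. \qed

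\hd{Lemma 6:} {\it Let the $z_t$ be as in B2, and let $\mathcal U$ be the unit sphere of a non-random subspace of dimension $D=o(T)$. Put $\phi_M(u)^2=T^{-1}\sum_t(|u'z_t|-M)_+^2$. There is a constant $C_2$, and for each $\zeta>0$ a constant $M$, such that with probability tending to one}
\[
\sup_{\mathcal U}\phi_0^2\le C_2,\qquad\sup_{\mathcal U}\phi_M^2\le\zeta.
\]

\pf This is a standard net argument. Put $\alpha=1/(4\kappa^2)$, so that $Ee^{\alpha(u'z_t)^2}\le\sqrt2$ for unit $u$. For $|y|\ge M$ we have $(|y|-M)^2\le y^2-M^2$. Hence $E\exp\{\alpha(|u'z_t|-M)_+^2\}\le1+\sqrt2e^{-\alpha M^2}$, and
\[
P(\phi_M(u)^2>v)\le\exp\{T(\sqrt2e^{-\alpha M^2}-\alpha v)\}.
\]
For any fixed mesh, $\mathcal U$ has a net with $e^{O(D)}=e^{o(T)}$ points.

First take $M=0$, $v=2/\alpha$ and mesh $1/2$. Since $\phi_0$ is a seminorm, this gives the first claim with $C_2=8/\alpha$. On that event every $\phi_M$ is $\sqrt{C_2}$-Lipschitz. Now take $v=\zeta/4$, mesh $\frac12(\zeta/C_2)^{1/2}$, and $M$ with $\sqrt2e^{-\alpha M^2}\le\alpha\zeta/8$. \qed

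\bigskip
\hd{PROOF OF THEOREM 1:}

\medskip
(a) By B1, the periods with $|b_t|^2>L/T$ contribute at most $KC_0/L$ to $\ell(B,\eta)$. For any other period with $b_t\ne0$, write $W_t^2=|b_t|^2Q_t$, where $Q_t$ is as in Lemma 2 with $\Psi=Nb_tb_t'/|b_t|^2$. These periods contribute at most
\[
\sum_t|b_t|^2E[Q_t1\{Q_t>\eta^2T/L\}].
\]
This tends to zero by Lemma 2, because $\|\Psi\|=N=o(T^\gamma)$. Let $L\to\infty$ and apply Lemma 1.

(b) We use Theorem 2, whose proof does not rely on Theorem 1, for the designs of Corollary 1. With $D=\lceil N^{1/(1+\gamma)}\rceil$ we have $N/T^\gamma\ll D\ll T$, so a safe design exists. With $D=1$ we have $\rho_N(L)=1$ for a large fixed $L$, so an unsafe design exists.

(c) Let $P$ project on the column space of $B$. Its rank is at most $T=O(N/T^\gamma)$, and $\|PB\|_F=1$. Apply Lemmas 4 and 3. \qed

\bigskip
\hd{PROOF OF THEOREM 2:}

\medskip
Let $B^\circ=(\Gamma z_1,\dots,\Gamma z_T)/\sqrt{NT}$. The coordinates of $\Gamma z_t$ have bounded moments of each order. Chebyshev's inequality over $t$ shows that, for any non-random spectral projection $P$ of $\Sigma$,
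\[
\|PB^\circ\|_F^2=\tr(P\Sigma)/N+o_p(1).
\]
Also $E|\Gamma\bar z|^2/N=1/T$. Therefore
\begin{equation}\label{app}
\|B-B^\circ\|_F=o_p(1),\qquad\|PB\|_F^2=\tr(P\Sigma)/N+o_p(1).
\end{equation}
Chebyshev's inequality also bounds the sample fourth moment of $x_{it}-m_i$ by a constant, with probability tending to one. Demeaning multiplies it by at most 16. So B1 holds with high probability.

\medskip
(a) Choose $L_N\to\infty$ with $\rho_N(L_N)\to0$. Let $P$ be the spectral projection on the eigenvalues in $(L_NN/T,\,T^\gamma/L_N)$. Its rank is at most $T/L_N=o(T)$, and $\|P\Sigma\|=o(T^\gamma)$. By (\ref{app}), $\|B-PB^\circ\|_F=o_p(1)$.

Apply Lemma 6 to the column space of $\Gamma'P$, and fix an array in the resulting event. For any $\varepsilon\in\mathbb R^N$ put $Q=\varepsilon'P\Sigma\varepsilon/N$. If $Q>0$, put $u=\Gamma'P\varepsilon/\sqrt{NQ}\in\mathcal U$. Then $\varepsilon'Pb_t^\circ=(Q/T)^{1/2}u'z_t$, so
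\[
\sum_t(|\varepsilon'Pb_t^\circ|-\eta)_+^2=Q\,\phi_{\eta\sqrt{T/Q}}(u)^2\le\zeta Q+C_2Q\,1\{Q>\eta^2T/M^2\}.
\]
If $Q=0$ the sum is zero. The bound holds for every vector $\varepsilon$, so it may be integrated under a law that depends on the design. Lemma 2 and $EQ\le K$ give
\[
\ell(PB^\circ,\eta)\le\zeta K+o(1),
\]
uniformly over $\cE(r,p,K)$.

The events in Lemma 6 do not involve $K$ or $\eta$. Intersect those for $\zeta=1,1/2,\dots,1/n_N$, with $n_N\to\infty$ so slowly that the probability still tends to one. Intersect also with the events on which B1 holds and $\|B-PB^\circ\|_F$ is below a suitable null sequence. By (\ref{lip}), every design selected from these sets has $\ell(B,\eta)\to0$ for all $K$ and $\eta$. Lemma 1 shows that it is safe.

\medskip
(b) There is $c_2>0$ such that, for each large $N$, the eigenvalues beyond one of the two edges carry a share at least $c_2$. In each case we verify the hypothesis of Lemma 3 with constants independent of $N$.

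\ih{Upper edge.} Let $P$ project on the eigenvalues $\sigma_j\ge T^\gamma/L$. Its rank is at most $LN/T^\gamma$. By (\ref{app}), $\|PB\|_F^2\ge c_2/2$ with probability tending to one. Lemma 4 applies.

\ih{Lower edge.} Let $P$ project on the eigenvalues $\sigma_j\le LN/T$. Their share is at most $LN/T$, so $T\le LN/c_2$. We construct $F$ satisfying (\ref{F}).

The inequality of Hsu, Kakade and Zhang (2012) implies the following. If $Ee^{u'z}\le e^{\kappa^2|u|^2/2}$ for all $u$, then for any matrix $A$ and any $y>0$,
\[
P\{|Az|^2>\kappa^2(2\|A\|_F^2+3\|A\|^2y)\}\le e^{-y}.
\]
Apply this with $A=P\Gamma$, $y=2T$ and $z=\sum_tv_tz_t$, where $v$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^T$ points. With probability tending to one,
\[
\|PB^\circ\|^2\le4\kappa^2(2+6L)/T.
\]
The matrix $B$ arises from $B^\circ$ by right multiplication with a projection and by a scalar factor $1+o_p(1)$. So $\|PB\|^2\le C/T$ as well.

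The variables $(P\Gamma z_t)_i$ have bounded moments of each order, because $(P\Sigma)_{ii}\le\Sigma_{ii}$. By Chebyshev's inequality, for a large constant $C$, each unit $i$ satisfies
\[
T^{-1}\sum_t|(P\Gamma z_t)_i|^p\le C
\]
with probability $1-O(1/T)$. Let $J$ be the coordinate projection on the units that do. Only $o_p(N)$ units are dropped, so B1 gives $\|(I-J)B\|_F=o_p(1)$.

Put $F=JPB$. The first condition in (\ref{F}) holds because $\|F\|\le\|PB\|$. The third holds because demeaning multiplies a $p$-th sample moment by at most $2^p$. Finally,
\[
\langle F,B\rangle=\|PB\|_F^2-\langle PB,(I-J)B\rangle\ge c_2-o_p(1).
\]
Lemma 5 applies.

\medskip
If the condition in (a) fails, then (b) applies along a subsequence. This proves the last assertion. \qed

\bigskip
\hd{PROOF OF THEOREM 3:}

\medskip
Let $P$ project on the eigenvalues $\sigma_j\le L_NN/T$, and construct $F=JPB$ as for the lower edge above. Then (\ref{F}) holds with probability tending to one, and $\sum_sf_s=0$. Moreover,
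\[
\|B'F-B^{\circ\prime}PB^\circ\|_F\le\|(I-J)B\|_F\|PB\|+\|B-B^\circ\|_F(\|PB\|+\|PB^\circ\|)=o_p(T^{-1/2}).
\]
The expected sum of squares of the off-diagonal entries of $B^{\circ\prime}PB^\circ$ is at most $\tr\{(P\Sigma)^2\}/N^2\le L_N/T$. So, with high probability,
\begin{equation}\label{off}
T\sum_{s\ne t}(b_t'f_s)^2\to0.
\end{equation}

Fix such a design. Let $\varepsilon_t=g_t+M\delta_tTf_{\tau_t}$, where $g_t\sim N(0,I)$, $\delta_t$ is Bernoulli$(\nu)$ and $\tau_t$ is uniform on $\{1,\dots,T\}$, all independent. This law has mean zero. The moment bounds in Lemma 5 do not depend on the random sign. So, by Proposition 1(b,c), the law lies in $\cE(r,p,K)$ for some $K$ depending on the constant $M$.

With probability at least $1-\nu$, no period has both $\delta_t=1$ and $\tau_t=t$. On that event $W_t=b_t'g_t+R_t$ for all $t$, where
\[
R_t=M\delta_tT\,b_t'f_{\tau_t}1\{\tau_t\ne t\}.
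\]
The $R_t$ are independent, and $\sum_tER_t^2\to0$ by (\ref{off}). Since $\sum_sf_s=0$, we have $\sum_tER_t=-M\nu\langle F,B\rangle$. So, on that event,
\[
S=\sum_tb_t'g_t-M\nu\langle F,B\rangle+o_p(1),\qquad|W|=1+o_p(1).
\]
The first sum is standard normal and $\langle F,B\rangle\ge c_1$. By (\ref{res}),
\[
\liminf P(Wald>w)\ge P\{N(0,1)<M\nu c_1-\sqrt w\}-\nu.
\]
This is at least $1-2\nu$ for large $M$. \qed

\bigskip
\hd{PROOF OF THEOREM 4:}

\medskip
(a) We first show that
\begin{equation}\label{frob}
\|V_2(\varepsilon)\|_F\le KN\,a(\varepsilon).
\end{equation}
Since $\tr V_2=E|\varepsilon|^4\le N\Lambda_2$, we have $\|V_2\|_F^2\le N\Lambda_2^2\le K^2N^3$. Next put $A_i=E[\varepsilon_i\varepsilon^{\otimes3}]$. Then
\[
\|A_i\|_F^2=E[\varepsilon_i\langle A_i,\varepsilon^{\otimes3}\rangle]\le(K\Lambda_3)^{1/2}\|A_i\|_F.
\]
Hence $\|V_2\|_F^2=\sum_i\|A_i\|_F^2\le KN\Lambda_3$. The two bounds give (\ref{frob}), and the same argument applies to $x$.

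We may take $Ex_t=0$. Let $\Sigma=Ex_tx_t'$, and now put $B^\circ=(x_1,\dots,x_T)/\sqrt{T\tr\Sigma}$. From $E|x_t|^4\le KN^2$ and $\tr\Sigma\ge N/K$ we get
\begin{equation}\label{ind}
\|B-B^\circ\|_F=o_p(1),\qquad\sum_t|b_t|^4=O_p(1/T).
\end{equation}
By independence, $E(x_t'\varepsilon_t)^4=\langle V_2(x),V_2(\varepsilon)\rangle$. Using $(|w|-\eta)_+^2\le w^4/\eta^2$ and (\ref{frob}),
\[
E\,\ell(B^\circ,\eta)\le\frac{E(x_t'\varepsilon_t)^4}{\eta^2T(\tr\Sigma)^2}\le\frac{K^4a(\varepsilon)a(x)}{\eta^2T}\to0.
\]
By (\ref{lip}), $\ell(B,\eta)\to0$ in probability. Apply Lemma 1 conditionally on the regressors along almost surely convergent subsequences, and then use dominated convergence.

\medskip
(b) Lowering $a_1$ and $a_2$ only strengthens the conclusion. Replace them by $a_1^\theta$ and $a_2^\theta$, with $\theta\in(0,1]$ chosen so that their product becomes $\min(a_1a_2,T^{3/2})$. Then $\nu=T/(a_1a_2)$ satisfies $\nu\to0$ and $\nu T\to\infty$.

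Take the errors and the regressors independently from Example 3, with the same $H$ and $Y$, and with rates $\pi_1=1/(a_1\sqrt N)$ and $\pi_2=1/(a_2\sqrt N)$. Proposition 2 gives all the required bounds. Since $N\pi_1,N\pi_2\ge1$,
\begin{equation}\label{rates}
NT\pi_1\pi_2=\nu,\qquad\max(\pi_1,\pi_2)\le\nu/T,\qquad1/T=o(\nu).
\end{equation}

The Wald statistic is unchanged by a common rotation of $x_t$ and $\varepsilon_t$, by time-invariant shifts, and by rescaling either array. So we may compute it from the uncentred compound Poisson vectors, $U_t$ for the errors and $X_t$ for the regressors. With $s_t=(X_t-\bar X)'(U_t-\bar U)$ and $S^*=\sum_ts_t$,
\[
Wald=\frac{S^{*2}}{\sum_t(s_t-|b_t|^2S^*)^2}.
\]

With probability at least $1-NT\pi_1\pi_2=1-\nu$, no coordinate has a jump in both arrays in the same period. Then $X_t'U_t=0$ for all $t$, and
\[
S^*=-T\bar X'\bar U,\qquad s_t=-X_t'\bar U-\bar X'U_t+\bar X'\bar U.
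\]
The variable $T\bar X'\bar U$ has mean $\nu m_1^2$. By independence of the coordinates and (\ref{rates}), its variance is at most
\[
T^2N\Big(\frac{\pi_1}T+\pi_1^2\Big)\Big(\frac{\pi_2}T+\pi_2^2\Big)=\nu\Big(\frac1T+\pi_1+\pi_2+\frac\nu N\Big)=o(\nu^2).
\]
Hence $S^*=-\nu m_1^2\{1+o_p(1)\}$. Similarly,
\[
\sum_tE(X_t'\bar U)^2\le T\Big\{(N\pi_1\pi_2)^2+2N\pi_2\Big(\frac{\pi_1}T+\pi_1^2\Big)\Big\}=\frac{\nu^2}T+\frac{2\nu}T+2\nu\pi_1=o(\nu^2).
\]
The same holds for $\sum_tE(\bar X'U_t)^2$, and $T(\bar X'\bar U)^2=O_p(\nu^2/T)$. So $\sum_ts_t^2=o_p(\nu^2)$.

The second bound in (\ref{ind}) uses only B3. It gives $\sum_t|b_t|^4S^{*2}=o_p(\nu^2)$. The denominator of the Wald statistic is therefore $o_p(\nu^2)$, while its numerator is $\nu^2m_1^4\{1+o_p(1)\}$ with $m_1\ne0$. Thus $Wald\to\infty$ in probability. \qed

\end{document}
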